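# Learning with Large Output Spaces Is as Hard as Negative Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation is needed to train a scoring function for top-$k$ retrieval among $K$ labels. Sampling negatives makes each training step cheaper, but the standard guarantees then require more steps, and the total work remains quadratic in $K$. We show that a polynomially faster method would also speed up worst-case inner product search. Suppose a learner trains in time $K^{2-\delta}$, outputs a model of $K^{1+o(1)}$ bits whose scores take time $K^{1-\delta}$ each, and attains recall $K^{-o(1)}$ at $k=K^{o(1)}$ on all data that are linearly separable with a margin. We turn it into an algorithm that mines negatives for arbitrary embeddings polynomially faster than exhaustive search. The loss, sampler, optimizer and architecture are unrestricted. Hence no such learner exists under either of two published Orthogonal Vectors hypotheses, and Stochastic Negative Mining has the optimal exponent. Without the bound on model size we obtain a lower bound of $K^{5/4-o(1)}$. For kernel methods and constant $k$ we prove a tight $\Omega(K^2)$ bound unconditionally.

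## 1 INTRODUCTION

Search, recommendation and language modeling all require choosing a few labels out of a very large collection. The usual solution learns a score for every input and label and returns the $k$ labels with the highest scores. Its quality is measured by recall, the probability that the correct label is returned.

With $K$ labels, one needs on the order of $K$ examples just to see most labels. A loss that involves every score then costs about $K^2$ operations per pass over the data. Many methods aim to reduce this cost, including sampled losses (Bengio and Senécal, 2008; Mikolov et al., 2013), label trees (Daumé et al., 2017), adaptive samplers (Blanc and Rendle, 2018) and nearest neighbor indices (Xiong et al., 2021).

Reddi et al. (2019) sought a method that scales and also has statistical guarantees. They proposed Stochastic Negative Mining (SNM), which samples $B$ labels and penalizes those with the highest scores. Their generalization bounds worsen as $B$ decreases, and they caution that these are only upper bounds. This leaves a basic question. Can some better loss, sampler or model lower the *total* cost of learning?

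Hardness of computing a particular loss, or of finding the highest score, does not answer this question. A learner may use any objective and output any kind of model. It is allowed to make errors, and it never has to exhibit a high-scoring negative. We show that such negatives can nevertheless be extracted from it. Our contributions are as follows.

1. **Learning implies mining.** Any sufficiently fast learner yields an algorithm for batch negative mining on worst-case embeddings that beats exhaustive search by a polynomial factor. This reduction is unconditional (Theorem 1).

2. **A quadratic barrier.** Under either the $\forall\forall\exists$ or the planted Orthogonal Vectors hypothesis, learning costs $K^{2-o(1)}$ whenever the model size *or* the sample size is $K^{1+o(1)}$. With neither restriction it costs $K^{5/4-o(1)}$. Both bounds hold for noiseless data and for recall as small as $K^{-o(1)}$ (Theorem 2).

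3. **Optimality of sampling.** SNM attains the quadratic bound for every $B\le (K-1)/k$, including plain negative sampling with $B=1$ (Theorem 3).

4. **An unconditional bound.** For constant $k$, kernel methods need $\Omega(K^2)$ kernel evaluations, even with a constant margin and unlimited data, memory and side computation (Theorem 4).

### 1.1 Related work

The closest lower bounds are those of Backurs et al. (2017). They give conditional quadratic bounds for solving specific empirical risk minimization problems to high accuracy, and for computing gradients. Abboud et al. (2017) prove conditional hardness of approximate maximum inner product search. These results concern prescribed computations, which a learner could bypass. On the algorithmic side, Babichev et al. (2019) obtain sublinear iteration cost for multiclass linear models. To our knowledge, no lower bound superlinear in $K$ was known for the learning problem studied here, even for learners that must output a linear model.

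There are barriers to deriving hardness of improper learning from worst-case assumptions (Applebaum et al., 2008). Hirahara (2022) and Blanc et al. (2025) obtain such hardness by limiting the size of the hypothesis or of the sample. We use the same two kinds of limit. Their results concern NP-hardness, whereas we determine the exponent of a problem that the perceptron solves in polynomial time. The kernel evaluation model was studied for scalar prediction by Cesa-Bianchi et al. (2015).

Our reduction uses Occam's razor (Blumer et al., 1987), isolation (Valiant and Vazirani, 1986) and the algorithm of Goldreich and Levin (1989). Probing a black box with slightly altered inputs to find out what it knows is an idea from traitor tracing (Boneh et al., 2006).

Several conjectures of fine-grained complexity fell in 2026. They include 3SUM and APSP (Alman and Vassilevska Williams, 2026), and refutations of SETH have been announced (see Chukhin, 2026). We know of no refutation of the two hypotheses used here. Only Theorem 2 depends on them.

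## 2 PRELIMINARIES AND NOTATION

The labels are $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ is the Euclidean norm. A score vector $v\in\mathbb R^K$ ranks the labels, with ties broken by index, and $\mathrm{Top}_k(v)$ is the set of the first $k$. Algorithms run on a randomized word RAM.

**Definition 1.** A distribution $D$ on $\mathbb Z^\Lambda\times[K]$ is *$\Lambda$-separable* if there are $w_1,\dots,w_K\in\mathbb R^\Lambda$ of norm at most $\Lambda$ such that, almost surely for $(x,y)\sim D$,
$$\|x\|\le\Lambda\qquad\text{and}\qquad \langle w_y-w_{y'},x\rangle\ge1\ \text{ for all }y'\ne y.$$

The parameter $\Lambda$ controls the dimension, the precision and the inverse margin. We allow any polynomial dependence on $\Lambda$ and study the dependence on $K$.

A *learner* has two parts. Its training algorithm receives $K$, $\Lambda$ and independent examples from $D$, and outputs a bit string, the model. Its scoring algorithm is deterministic, has random read access to the model, and maps $(x,y)$ to a score $h_y(x)$.

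**Definition 2.** A learner has

- *cost* $T$ if training takes time at most $T$ and each score takes time at most $T/K$;
- *footprint* $s$ if it always draws at most $s$ examples, or if its model always has at most $s$ bits;
- *recall $p$ at $k$* if $\Pr[y\in\mathrm{Top}_k(h(x))]\ge p$ for every $\Lambda$-separable $D$, where the probability is over training and a fresh $(x,y)\sim D$.

Some bound on scoring time is needed, since otherwise all training could be postponed until a score is requested. Ours lets the $K$ scores of a single input take as long as the whole of training. A model with one embedding per label and an encoder of size $\mathrm{poly}(\Lambda)$ has footprint $K\,\mathrm{poly}(\Lambda,\log K)$, however much data it sees.

The two kinds of footprint are related by Occam's razor.

**Lemma 1.** *A learner with cost $T$, recall $p$ at $k$, and models of at most $s$ bits can be turned into one that draws $n$ examples, has cost $\tilde O(T+n\Lambda)$, and has recall $p-\sqrt{(s+1)/n}$ at $k$.*

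*Proof.* Draw $n$ examples and run the learner on their empirical distribution, which is $\Lambda$-separable. The expected empirical recall is at least $p$. There are fewer than $2^{s+1}$ models. By Hoeffding's lemma, the expected maximum over models of empirical recall minus true recall is at most $\sqrt{(s+1)/n}$. ∎

## 3 LEARNING AND NEGATIVE MINING

A hard negative is a label whose score reaches a threshold, such as the score of the correct label. The threshold can be absorbed into an extra coordinate, which leads to the following problem.

**Definition 3.** An instance of *batch mining* consists of label vectors $a_1,\dots,a_K$ and $N$ queries, all in $\{-d,\dots,d\}^d$. Label $y$ *matches* query $u$ if $\langle a_y,u\rangle\ge0$. The task is to report a matching label for each query that has one.

For $N=K^2$, exhaustive search takes time $O(K^3d)$. Our main result is that a fast learner improves on this.

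**Theorem 1 (Learning implies mining).** *Let $c>0$, and let $\alpha,\sigma\ge1$ satisfy*
$$\alpha+3\sigma<5.$$
*The following holds for all sufficiently small $\varepsilon>0$. Suppose that, for all large $K$ and all $\Lambda$, some learner has cost $K^\alpha\Lambda^c$, footprint $K^\sigma\Lambda^c$, and recall $K^{-\varepsilon}$ at some $k\le K^\varepsilon$.*

*Then there is a randomized algorithm for batch mining with $N=K^2$ and $d\le K^\varepsilon$ that runs in time $O(K^{3-\varepsilon})$ and reports only true matches. On every instance, with probability $1-o(1)$, it reports a match for all but $K^{2-\varepsilon}$ of the queries that have one.*

The proof is in Appendix A. Such an algorithm would contradict both of the following hypotheses. The first extends the Hitting Set conjecture of Abboud et al. (2016). We take both to cover randomized algorithms.

**Hypothesis 1** ($\forall\forall\exists$-OV; Bringmann and Chaudhury, 2019). Let $A_1,A_2,A_3\subseteq\{0,1\}^d$ have size $m$. For no $\varepsilon>0$ can one decide in time $O(m^{3-\varepsilon}\mathrm{poly}(d))$ whether for all $v\in A_1$ and $v'\in A_2$ there is $v''\in A_3$ with $\sum_l v_lv'_lv''_l=0$.

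**Hypothesis 2** (Planted OV; Kühnemann et al., 2025). Fix $\beta=\beta(m)$ with $\omega(1)\le\beta\le m^{o(1)}$. Put $d=\beta\log_2m$ and $\pi=(1-2^{-4/\beta})^{1/2}$. A null instance consists of two lists of $m$ vectors in $\{0,1\}^d$ with independent Bernoulli$(\pi)$ entries. In a planted instance, a uniformly chosen pair, one vector from each list, is redrawn so that its coordinates independently equal $(1,0),(0,1),(0,0)$ with probabilities $\pi,\pi,1-2\pi$. For no $\varepsilon>0$ can the two be distinguished in time $O(m^{2-\varepsilon})$ with constant success probability above $1/2$.

**Theorem 2 (Lower bound).** *Assume Hypothesis 1 or Hypothesis 2. Then no learner as in Theorem 1 exists. In particular, for any $\delta>0$, a learner with recall $K^{-o(1)}$ at $k=K^{o(1)}$ cannot have*

1. *cost $K^{2-\delta}\,\mathrm{poly}(\Lambda)$ together with footprint $K^{1+\delta/4}\,\mathrm{poly}(\Lambda)$, or*
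2. *cost $K^{5/4-\delta}\,\mathrm{poly}(\Lambda)$, whatever its footprint.*

The proof is in Appendix B. Part 1 rules out any method that spends time $K^{1-\delta}$ per example and per score while keeping the near-linear sample complexity of the multiclass SVM. It also rules out training an embedding model in time $K^{2-\delta}\mathrm{poly}(\Lambda)$ from any amount of data.

### 3.1 Extracting negatives from a learner

The reduction first solves a small sample of the queries by exhaustive search. From these it builds inputs that consist of $r$ *items*, where an item is a query with a tag in $[M]$. Every class has a secret tag. One item of the input matches the correct class and carries a random tag. The others are *decoys*, which match other classes and carry the secret tags of those classes.

The rule "accept a matching item unless it carries the secret tag" is linear with a margin. If $M$ is much larger than the number of examples per class, then the positive examples of a class reveal almost nothing about its secret. So a learner that does much better than guessing among the $r$ candidates must make use of the decoys, which are the hard negatives.

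We then mix in unsolved queries with random tags. With probability $1/M$, such a query carries the secret tag of the class that matches it. It is then distributed exactly like one more decoy. We give each class a geometric number of decoys. Memorylessness then shows that one more decoy shifts an observable statistic of that class by about $1/M$ on average, *whatever the learner does*.

Finally, we switch the unsolved queries on and off according to a Hadamard code. The shift becomes a Fourier coefficient, and its location identifies the query. Each training run serves all classes at once. About $M$ runs produce about $K/M^2$ matches, so one match costs about $K^{\alpha-1}M^3$, compared with $K$ for exhaustive search. Taking $M\approx K^{\sigma-1}$ gives the condition $\alpha+3\sigma<5$.

### 3.2 Optimality of Stochastic Negative Mining

Algorithm 1 is stochastic gradient descent on the Top-1 SNM loss of Reddi et al. (2019), in its pairwise hinge form.

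> **Algorithm 1** Top-1 SNM for linear scores
>
> **Input:** a number of negatives $B$ and a horizon $n$.
> 1. Set all $w_y=0$. Draw $t$ uniformly from $\{0,\dots,n-1\}$ and repeat steps 2 and 3 $t$ times.
> 2. Draw an example $(x,y)$ and a uniform $B$-subset of $[K]\setminus\{y\}$. Let $y'$ maximize $\langle w_{y'},x\rangle$ over this subset.
> 3. If $\langle w_y-w_{y'},x\rangle<1$, add $x$ to $w_y$ and subtract $x$ from $w_{y'}$.
> 4. Return the scores $h_y(x)=\langle w_y,x\rangle$.

**Theorem 3 (Upper bound).** *Let $0<\eta<1$ and $1\le B\le(K-1)/k$. With $n=\lceil 8K^2\Lambda^4/(\eta kB)\rceil$, Algorithm 1 has recall $1-\eta$ at $k$, cost $\tilde O(K^2\Lambda^5/(\eta k))$ and footprint $\tilde O(K\Lambda)$.*

The proof, in Appendix C, is the usual multiclass perceptron argument (Crammer and Singer, 2003). The parameter $B$ trades the number of examples against the work per example, and their product does not depend on $B$. Under either hypothesis, for $k=K^{o(1)}$, no learner of comparable footprint has a smaller exponent of $K$.

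## 4 AN UNCONDITIONAL BOUND FOR KERNEL METHODS

A *kernel learner* sees the labels of as many training examples as it likes, but it accesses inputs only by requesting inner products between them. It has cost $T$ if it makes at most $T$ requests in training and at most $T/K$ requests for each score. The latter may involve both the test input and the training inputs. All other computation and all storage are free, and the dimension is unrestricted.

**Theorem 4 (Kernel lower bound).** *For all integers $2\le r\le K$ there is a distribution with $\|x\|^2=2r-1$, separated with margin $1$ by weights with $\|w_y\|^2\le2$, on which every kernel learner of cost $T$ satisfies*
$$\Pr[y\in\mathrm{Top}_k(h(x))]\le\frac kr+\frac{36\,r^4\,T}{K^2}.$$

The proof is in Appendix D. Taking $r=4k$ shows that recall $1/2$ requires $T=\Omega(K^2/k^4)$. For constant $k$ this is tight. With bounded norms and $B=\lfloor (K-1)/k\rfloor$, Algorithm 1 draws $O(K)$ examples and updates on $O(K)$ of them, so its kernel form has cost $O(K^2)$.

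## 5 DISCUSSION

We showed that a fast learner for retrieval can be used to mine negatives, even if it never searches for them explicitly. Under either hypothesis, this fixes the worst-case cost of training models of near-linear size at $K^{2\pm o(1)}$ for $k=K^{o(1)}$. A polynomial gain over uniform sampling must therefore rely on more than separability, such as cluster structure, a skewed label distribution or a very large margin.

Three questions remain. First, for explicit features and unrestricted footprint we only place the exponent between $5/4$ and $2$, although Theorem 4 suggests that it is $2$. Second, we do not know whether $K^2/k$ is optimal when $k$ is a fixed power of $K$. Third, our reduction lets $\Lambda$ grow as a small power of $K$, so it does not cover explicit features with a constant margin.

# Appendix

### Appendix Notation

In Appendix A, $K$ is large and
$$H=\lceil K^{3\varepsilon}\rceil,\qquad r=H^5,\qquad \kappa=\lfloor K/H^7\rfloor,\qquad \Lambda=H^{18}.$$
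We take $\varepsilon$ small enough that $\kappa\ge H^4$. We write $X\lesssim X'$ if $X\le H^{O(1)}X'$, where the exponent depends only on $c$. A quantity is *negligible* if it is $K^{-\omega(1)}$. Random variables are sampled to $H$ bits of precision, which has a negligible effect on all probabilities.

## A Proof of Theorem 1

We may assume $\sigma\le\alpha$, because the training time bounds the number of examples. Recall is monotone in $k$, and $K^{-\varepsilon}\ge2/H$. By Lemma 1, we may therefore assume that the learner has cost $\lesssim K^\alpha$, has recall $1/H$ at $k=H$, and draws exactly $n$ examples, where $K\le n\lesssim K^\sigma$. We enforce its time bounds on all inputs, using the score $0$ after a timeout. Put
$$M=\lceil H^2n/\kappa\rceil,\qquad\text{so that}\qquad H^9\le M\lesssim K^{\sigma-1}.$$

Let $P$ be a distribution on queries. A *frame* for $P$ is a set $Y$ of $\kappa$ labels together with sets of queries $U_y$, such that for every $y\in Y$:

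- (F1) each query in $U_y$ is matched by $y$ and by no other label of $Y$;
- (F2) $P(U_y)\ge1/(2H^5K)$;
- (F3) $y$ matches $u\sim P$ with probability at most $2H^2/K$.

Write $\mu_y=P(\cdot\mid U_y)$. The following lemma is proved in Section A.1.

**Lemma 2.** *Given a frame, there is a procedure, called a trial, with the following properties. It uses $rK$-independent-of-instance sampling access only: at most $H^7M$ independent samples from each $\mu_y$, and $r\kappa$ independent draws from $P$. It runs in expected time $\lesssim MK^\alpha$ and reports only true matches. In expectation it finds a match for $\gtrsim K/M^2$ of the draws from $P$.*

*Proof of Theorem 1.* Call a query *solved* once a match has been reported for it. Repeated queries count as distinct.

**Removing heavy labels.** For $y=1,\dots,K$ in turn, sample $K$ of the $N$ queries uniformly and independently. If at least $H$ of the samples are unsolved and matched by $y$, test $y$ against all queries and report its matches.

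By Chernoff bounds, the following holds except with negligible probability. Every label with at least $2HN/K$ unsolved matches at its turn is tested, and no label with fewer than $HN/(2K)$ is tested. Then at most $2K/H$ labels are tested, which takes time $O(K^2d+NKd/H)=O(K^{3-\varepsilon})$. From now on, each label matches at most $2HN/K$ unsolved queries.

The rest of the algorithm works in rounds. A round is *active* if, at its start, at least $N/H$ unsolved queries have a match. Let $P$ be uniform on the queries that are unsolved at the start of the round. In an active round, (F3) holds for every label.

**Finding a frame.** Consider an active round. A query $u\sim P$ has a match with probability at least $1/H$, and its expected number of matches is at most $2H^2$. By Markov's inequality, it has between $1$ and $4H^3$ matches with probability at least $1/(2H)$.

Put each label in a set $Y_0$ independently with probability $1/(8H^3)$. Let $U_y$ be the set of unsolved queries whose only match in $Y_0$ is $y$. A query with between $1$ and $4H^3$ matches lies in some $U_y$ with probability at least $1/(16H^3)$. Hence $\mathbb E\sum_yP(U_y)\ge1/(32H^4)$. The sum is at most $1$, so it is at least $1/(64H^4)$ with probability at least $1/(64H^4)$.

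Suppose this happens. Labels with $P(U_y)<2/(H^5K)$ contribute at most $2/H^5$ to the sum, and each label contributes at most $2H^2/K$. So at least $\kappa$ labels have $P(U_y)\ge2/(H^5K)$.

Draw $H^6K$ queries from $P$ and find their matches exhaustively. Let $Y$ consist of $\kappa$ labels whose sets $U_y$ received at least $H$ draws, and abandon the round if there are too few. By Chernoff bounds, this produces a frame except with negligible probability.

**Running the trials.** Draw $4H^{12}MK$ fresh queries and find their matches exhaustively. By (F2), except with negligible probability this supplies $H^7M$ independent samples from each $\mu_y$. Otherwise abandon the round.

Run $K$ trials that share these samples but use fresh draws from $P$. Each trial separately has the distribution required by Lemma 2. By linearity of expectation, they find matches for $\gtrsim K^2/M^2$ draws in expectation.

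The trials make $Kr\kappa\le N/H^2$ draws from at least $N/H$ queries. Except with negligible probability, no query is drawn more than $H$ times. So there is a number $\Gamma\lesssim M^2$ such that every active round solves at least $N/\Gamma$ new queries in expectation, given the past. Every round takes expected time $\lesssim MK^2+MK^{1+\alpha}\lesssim MK^{1+\alpha}$.

**Conclusion.** Run $H\Gamma$ rounds. At most $N$ queries can be solved, so the expected number of active rounds is at most $\Gamma$. With probability at least $1-1/H$, some round is therefore inactive. In that case fewer than $N/H\le K^{2-\varepsilon}$ queries with a match remain unsolved.

The expected time of all rounds is
$$\lesssim M^3K^{1+\alpha}\lesssim K^{\alpha+3\sigma-2}.$$
The last exponent is below $3$, and the hidden factor is $K^{O(\varepsilon)}$. For small $\varepsilon$, the expected time is thus at most $K^{3-2\varepsilon}$. Stopping the algorithm after $O(K^{3-\varepsilon})$ steps adds $o(1)$ to the failure probability. ∎

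### A.1 Lemmas for Theorem 1

Fix a frame. An *item* is a triple $(u,\tau,\iota)$ consisting of a query, a tag $\tau\in[M]$ and an identifier $\iota\in\{0,1\}^H$. A *class* is a pair $g=(i,y)\in[r]\times Y$. We identify the $r\kappa\le K$ classes with distinct labels of the learner. An input is an $r$-tuple of items.

To present inputs to the learner, fix a prime $q\in[H^6,2H^6]$. Read a string in $\{0,1\}^H$ as the coefficients of a polynomial over $\mathbb F_q$, and let $\psi$ map the string to the indicator vector of the graph of this polynomial. Then $\langle\psi(\iota),\psi(\iota')\rangle$ equals $q$ if $\iota=\iota'$, and lies in $[0,H]$ otherwise. Regard tags as $H$-bit strings too. Encode an input as
$$x=\big(1,\ (u_i,\psi(\tau_i),\psi(\iota_i))_{i\in[r]}\big),$$
padded with zeros to dimension $\Lambda$. Its norm is at most $\Lambda$.

**The experiment.** Each step below uses fresh randomness.

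1. Each class $g=(i,y)$ receives a uniform secret $t_g\in[M]$ and a count $C_g$ with $\Pr[C_g=l]=M^l/(M+1)^{l+1}$ for $l\ge0$. Create $C_g$ *decoys* for $g$, each of the form $(u,t_g,\iota)$ with $u\sim\mu_y$ and $\iota$ uniform. A *positive* for $g$ is generated in the same way, except that its tag is uniform on $[M]\setminus\{t_g\}$.

2. For $i\in[r]$ and $j\in[\kappa]$, create a *challenge* $v_{ij}=(u_{ij},\tau_{ij},\iota_{ij})$ with $u_{ij}\sim P$ and a uniform tag and identifier. Give it a count $\nu_{ij}\sim\mathrm{Poisson}(1)$.

3. *Column* $i$ lists the decoys of all classes $(i,\cdot)$ and $\nu_{ij}$ copies of each $v_{ij}$, sorted by independent uniform keys. A key is drawn for the first copy of $v_{ij}$ even when $\nu_{ij}=0$. *Row* $l$ consists of the $l$-th item of each column.

4. For $l\in[n]$, the $l$-th training example has a uniform class $g=(i,y)$. Its input is row $l$ with item $i$ replaced by a fresh positive for $g$. Train the learner to obtain $h$.

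5. For each class $g=(i,y)$, let $x_g^+$ be row $n+1$ with item $i$ replaced by a fresh positive for $g$. Obtain $x_g^-$ from $x_g^+$ by changing the tag of that item to $t_g$. The *rivals* of $g$ are the classes of the decoys among the other $r-1$ items. Let $I_g^\pm$ indicate that $h(x_g^\pm)$ ranks fewer than $H$ rivals above $g$. Set
$$Z_g=I_g^+-I_g^-.$$

If some column has fewer than $n+1$ items, set $I_g^\pm=0$ for all $g$. Write $\omega$ for all the random choices, including the learner's coins. Step 5 uses at most $2r^2\kappa$ scores. Hence all the $Z_g$ together are computed in expected time $\lesssim K^\alpha$.

For $g=(i,y)$, let $E_g$ be the set of identifiers of the challenges $v_{ij}$ whose queries are matched by $y$. These sets appear only in the analysis.

**Lemma 3 (Separability).** *Fix the secrets and challenges, and suppose $|E_g|\le H$ for all $g$. Call $(x,g)$ valid, where $g=(i,y)$, if item $i$ is a positive for $g$ with identifier outside $E_g$, and every other item is a possible decoy or a challenge of its column. Then every distribution on valid examples is $\Lambda$-separable.*

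*Proof.* Give unused labels weight zero. Give the class $g=(i,y)$ the linear score
$$2+2\langle a_y,u_i\rangle-\frac{4H^3}{q}\Big(\langle\psi(t_g),\psi(\tau_i)\rangle+\sum_{\iota\in E_g}\langle\psi(\iota),\psi(\iota_i)\rangle\Big).$$
Its weight vector has norm at most $\Lambda$. The number $\langle a_y,u_i\rangle$ is an integer and is at most $d^3\le H^3$. So the score is at most $0$ if $y$ does not match $u_i$, if $\tau_i=t_g$, or if $\iota_i\in E_g$. In all other cases it is at least $2-4H^4(H+1)/q\ge1$.

On a valid example, the correct class therefore scores at least $1$. Consider any other class $g'=(i',y')$ and item $i'$.

- If the item is a positive or a decoy for a class other than $g'$, then $y'$ does not match it, by (F1).
- If it is a decoy for $g'$, then its tag is $t_{g'}$.
- If it is a challenge, then either $y'$ does not match it or its identifier is in $E_{g'}$.

In each case $g'$ scores at most $0$. ∎

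**Lemma 4 (Advantage).** *The average of $\mathbb EZ_g$ over all classes is at least $1/H-O(H^{-2})$.*

*Proof.* The count $C_g$ has the law of a Poisson variable with mean $M\theta_g$, where $\theta_g$ is exponential with mean $1$. Generate it this way, and put $\Theta_i=\sum_y\theta_{(i,y)}$. Condition on all $\theta_g$, $t_g$ and $v_{ij}$, but not on the counts.

Except with negligible probability, $\Theta_i\in[\kappa/2,2\kappa]$ for all $i$, and $|E_g|\le H$ for all $g$. The second claim holds because, by (F3), $|E_g|$ is at most a binomial variable of mean at most $1$. Assume both claims.

Column $i$ is now a list of independent items from a distribution $Q_i$, and its length is Poisson with mean $M\Theta_i+\kappa$. The distribution $Q_i$ gives relative weight $M\theta_g$ to a fresh decoy for $g=(i,y)$, and relative weight $1$ to each $v_{ij}$. Since $M\Theta_i\ge H^2n/2$, all columns have at least $n+1$ items except with negligible probability. Given this, rows $1,\dots,n+1$ are independent draws from $Q_1\times\dots\times Q_r$.

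The training examples are thus independent draws from a single distribution $D$. For uniform $g$, the pair $(x_g^+,g)$ is one more independent draw. A draw from $D$ is valid except with probability at most $H2^{-H}$. By Lemma 3, the learner's guarantee applies up to a negligible error. If $g\in\mathrm{Top}_H(h(x_g^+))$ then $I_g^+=1$. So the average of $\mathbb EI_g^+$ is at least $1/H$, up to a negligible error.

To bound $I_g^-$, draw $g^*=(i,y)$ by choosing $i$ uniformly and then $y$ with probability $\theta_{(i,y)}/\Theta_i$. The probability that one of the other $r-1$ items of row $n+1$ is a challenge is at most $2r/M\le2H^{-4}$.

Condition on $i$ and on those items all being decoys. Then $x_{g^*}^-$ consists of $r$ independent decoys, whose classes are drawn in proportion to $\theta$ in each column. This law does not depend on $i$ or on $h$. Exactly $H$ of these $r$ classes have fewer than $H$ of the others ranked above them. Averaging over $i$ gives
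$$\mathbb EI_{g^*}^-\le H/r+2H^{-4}=3H^{-4}.$$

If $\theta_g\ge H^{-2}$, then $1/(r\kappa)\le2H^2\Pr[g^*=g]$. Such classes therefore contribute at most $6H^{-2}$ to the uniform average of $\mathbb EI_g^-$. The expected fraction of classes with $\theta_g<H^{-2}$ is at most $H^{-2}$. Removing the conditioning proves the lemma. ∎

For $g=(i,y)$ and $j\in[\kappa]$, define the event $G_{gj}=\{u_{ij}\in U_y,\ \tau_{ij}=t_g\}$. Let
$$\Delta_{gj}=\mathbb E[Z_g\mid G_{gj},\ \nu_{ij}=1]-\mathbb E[Z_g\mid G_{gj},\ \nu_{ij}=0].$$

**Lemma 5 (Influence of one negative).** *The average of $\Delta_{gj}$ over all $g$ and $j$ is at least $1/(2HM)$.*

*Proof.* Fix $g=(i,y)$ and $j$, and let $f(l)=\mathbb E[Z_g\mid\nu_{ij}=0,\ C_g=l]$. The tag $\tau_{ij}$ is uniform, so $G_{gj}$ is independent of the collection of all random choices other than $v_{ij}$.

If $\nu_{ij}=0$, the challenge is absent. So the second term of $\Delta_{gj}$ is $\mathbb Ef(C_g)$.

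Given $G_{gj}$ and $\nu_{ij}=1$, the challenge has a query drawn from $\mu_y$, the tag $t_g$, and a uniform identifier and key. It is distributed exactly like one more decoy for $g$. The definition of $Z_g$ distinguishes decoys from challenges only outside column $i$. So the first term of $\Delta_{gj}$ is $\mathbb Ef(C_g+1)$.

Now $\Pr[C_g=0]=1/(M+1)$, and the law of $C_g$ given $C_g\ge1$ is that of $C_g+1$. Thus
$$\mathbb Ef(C_g)=\frac{f(0)}{M+1}+\frac M{M+1}\,\mathbb Ef(C_g+1),$$
which rearranges to
$$\Delta_{gj}=\frac{\mathbb E[Z_g\mid\nu_{ij}=0]-f(0)}{M}.\tag{1}$$

We next bound $f(0)$. If $C_g=0$, then $t_g$ affects $Z_g$ only through $x_g^-$ and the tags of the positives for $g$. Let $\tau$ be the tag of the positive in $x_g^+$. Let $\tau_1,\dots,\tau_l$ be the tags of the training positives for $g$. Given all other choices, $(t_g,\tau,\tau_1,\dots,\tau_l)$ is uniform subject to $t_g\notin\{\tau,\tau_1,\dots,\tau_l\}$.

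On the event $\tau\notin\{\tau_1,\dots,\tau_l\}$, exchanging $t_g$ and $\tau$ preserves probabilities. It leaves the training set unchanged and exchanges $x_g^+$ with $x_g^-$, so it negates $Z_g$. This event thus contributes zero to $f(0)$, and
$$|f(0)|\le\Pr[\tau\in\{\tau_1,\dots,\tau_l\}]\le\frac{n}{r\kappa(M-1)}\le H^{-2}.$$

Finally, let $\phi_i$ be the fraction of indices $j$ with $\nu_{ij}=0$. It has mean $1/e$ and variance at most $1/\kappa\le H^{-4}$. Since $|Z_g|\le1$,
$$\frac1\kappa\sum_j\mathbb E[Z_g\mid\nu_{ij}=0]=e\,\mathbb E[Z_g\phi_i]\ge\mathbb EZ_g-eH^{-2}.$$
Average (1) over $g$ and $j$ and apply Lemma 4. ∎

For $F:\mathbb F_2^b\to[-1,1]$, let $\hat F(j)=\mathbb E_z[(-1)^{\langle z,j\rangle}F(z)]$. We need a nonadaptive form of the Goldreich–Levin algorithm. The argument is standard (see Goldreich, 2001, Section 2.5), and we include it to fix the running time.

**Lemma 6 (Decoding).** *For all $b$ and $L$ there is a randomized procedure that evaluates $F$ at points chosen independently of $F$, runs in expected time $2^L\mathrm{poly}(b,L)$, and outputs a list. Each $j\in\mathbb F_2^b$ is in the list with probability at least $(|\hat F(j)|-2^{-L})/4$.*

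*Proof.* Choose $l\in\{0,\dots,L\}$ with probability $2^{-l-1}$, and output nothing with the remaining probability. Let $\ell$ be the least integer with $R:=2^\ell-1\ge2(b+1)4^l$. Draw a uniform matrix $A\in\mathbb F_2^{b\times\ell}$. Let $\zeta_0=0$, and let $\zeta_1,\dots,\zeta_b$ be the unit vectors. For all $w\in\mathbb F_2^\ell$ and $0\le t\le b$, compute
$$S_t(w)=\frac1R\sum_{v\ne0}(-1)^{\langle w,v\rangle}F(Av+\zeta_t)$$
by the fast Walsh–Hadamard transform. For each $w$, list the vector whose $t$-th bit records whether $S_t(w)$ and $S_0(w)$ differ in sign. This takes time $4^l\mathrm{poly}(b,L)$, which gives the claimed expected time.

Suppose $|\hat F(j)|\ge2^{-l}$. The points $Av$ with $v\ne0$ are uniform and pairwise independent. So $S_t(A^\top j)$ has mean $(-1)^{\langle j,\zeta_t\rangle}\hat F(j)$ and variance at most $1/R$. By Chebyshev's inequality, all $b+1$ signs are correct with probability at least $1/2$, and then $j$ is listed. Summing $2^{-l-2}$ over the $l\le L$ with $2^{-l}\le|\hat F(j)|$ gives the claim. ∎

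*Proof of Lemma 2.* Let $b=\lceil\log_2(\kappa+1)\rceil$, and identify each $j\in[\kappa]$ with its binary expansion. Sample $\omega$ once.

For $z\in\mathbb F_2^b$, define $\omega_z$ as follows. For every $i$ and every $j$ with $\langle z,j\rangle=1$, exchange the values $0$ and $1$ of $\nu_{ij}$, and leave larger values alone. Everything else is unchanged. A Poisson$(1)$ variable takes the values $0$ and $1$ with equal probability, so $\omega_z$ has the same law as $\omega$. The events $G_{gj}$ are unaffected.

Let $F_g(z)=Z_g(\omega_z)$. Apply Lemma 6 with $L=\lceil\log_2(H^2M)\rceil$ to every $F_g$, using the same evaluation points for all $g$. One run of the experiment gives $F_g(z)$ for all $g$ at once. For each $j\in[\kappa]$ in the list of $g=(i,y)$, test whether $y$ matches $u_{ij}$, and report the match if it does. The expected time is $\lesssim MK^\alpha$.

All runs share the same items. Except with negligible probability, every $C_g$ is at most $HM$, and each $y$ occurs in the classes of at most $2n/\kappa\le M$ training examples. Then at most $rHM+M+r\le H^7M$ samples from each $\mu_y$ are needed. Abort the trial otherwise.

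It remains to count the matches. Let $\chi_{ij}$ equal $1$ if $\nu_{ij}=1$, equal $-1$ if $\nu_{ij}=0$, and equal $0$ otherwise. Then $\chi_{ij}(\omega_z)=(-1)^{\langle z,j\rangle}\chi_{ij}(\omega)$. Hence
$$\mathbb E\big[|\hat F_g(j)|\ \big|\ G_{gj}\big]\ \ge\ \mathbb E\big[\chi_{ij}\hat F_g(j)\mid G_{gj}\big]=\mathbb E_z\,\mathbb E\big[\chi_{ij}(\omega_z)Z_g(\omega_z)\mid G_{gj}\big]=\frac{\Delta_{gj}}e.$$
By Lemmas 5 and 6, the average over $g$ and $j$ of $\Pr[j\text{ is listed for }g\mid G_{gj}]$ is at least
$$\frac14\Big(\frac1{2eHM}-\frac1{H^2M}\Big)\ge\frac1{32HM}.$$

By (F2), $\Pr[G_{gj}]\ge1/(2H^5KM)$ for every $g$ and $j$. The sets $U_y$ are disjoint, so different pairs $(g,j)$ for which $G_{gj}$ holds concern different challenges. Up to the negligible loss from aborting, the expected number of challenges for which a match is reported is at least
$$r\kappa^2\cdot\frac1{2H^5KM}\cdot\frac1{32HM}\ \gtrsim\ \frac K{M^2}.\qquad∎$$

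## B Proof of Theorem 2

Suppose a learner as in Theorem 1 exists, and call the resulting algorithm the miner. For Boolean vectors $v$ and $u$, the label vector $-v$ matches $u$ exactly when $v$ and $u$ are orthogonal.

*Hypothesis 1 fails.* Put $K=m$. If $d>K^\varepsilon$, exhaustive search already takes time $O(K^{3-\varepsilon}d^2)$. Otherwise, take the negated vectors of $A_3$ as labels. Take the $K^2$ coordinatewise products of a vector of $A_1$ with a vector of $A_2$ as queries. We must decide whether every query has a match.

Run the miner, and answer no if more than $K^{2-\varepsilon}$ queries remain unsolved. Otherwise check the remaining queries exhaustively. The answer is correct with probability $1-o(1)$, and the time is $O(K^{3-\varepsilon}d)$.

*Hypothesis 2 fails.* Put $K=\lceil\sqrt{2m}\rceil$. Pad the first list with independent Bernoulli$(\pi)$ vectors to a multiple of $K$, shuffle it, and cut it into blocks of size $K$.

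For each block, run the miner with the negated block as labels. The queries are the $m$ vectors of the second list and $K^2-m$ artificial queries, in random order. To make an artificial query, pick a uniform vector of the block and draw a partner for it from the conditional planted law. Answer "planted" if a match is ever reported for a vector of the second list.

Two independent vectors are orthogonal with probability $(1-\pi^2)^d=m^{-4}$. So on a null instance the answer is correct with probability $1-o(1)$.

On a planted instance, consider the block that contains the planted vector. That vector has the same marginal law as the others, so its position is uniform given the contents of the block. Given the block, the planted query and the artificial queries are therefore independent and identically distributed, and they are independent of the remaining queries. After shuffling, each of them is equally likely to be missed. There are at least $K^2/2$ of them, and all have a match. Hence the planted query is missed with probability at most $o(1)+2K^{-\varepsilon}$. The total time is $O((m/K)K^{3-\varepsilon})=O(m^{2-\varepsilon/2})$.

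For the two special cases we may assume $\delta\le1/4$. Part 1 takes $\alpha=2-\delta$ and $\sigma=1+\delta/4$. Part 2 takes $\alpha=\sigma=5/4-\delta$, since the cost bounds the number of examples. ∎

## C Proof of Theorem 3

Imagine running all $n$ steps. Let $W$ be the matrix of current weights, and let $W^*$ be the matrix from Definition 1. Each update increases $\langle W,W^*\rangle$ by at least $1$. It increases $\|W\|_F^2$ by at most $2+2\Lambda^2\le4\Lambda^2$. After $U$ updates,
$$U\le\|W\|_F\|W^*\|_F\le2\Lambda\sqrt U\cdot\Lambda\sqrt K,$$
so $U\le4K\Lambda^4$.

If $y\notin\mathrm{Top}_k(Wx)$, then at least $k$ other labels score at least as high as $y$. One of them is sampled with probability at least $1-e^{-kB/K}\ge kB/(2K)$, and this causes an update. Let $R_t$ be the expected top-$k$ error after $t$ steps. Then
$$\frac{kB}{2K}\sum_{t=0}^{n-1}R_t\le4K\Lambda^4,$$
so the average of the $R_t$ is at most $\eta$.

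Training takes time $\tilde O((nB+K)\Lambda)$, and a score takes time $\tilde O(\Lambda)$. The model consists of $K\Lambda$ integers, each of absolute value at most $4K\Lambda^5$. ∎

## D Proof of Theorem 4

In this section $r$ is as in the theorem, and $\kappa=\lfloor K/r\rfloor\ge K/(2r)$. We may assume $rT/K\le\kappa/4$, since otherwise the bound exceeds $1$.

**The distribution.** The classes are the pairs $g\in[r]\times[\kappa]$. Let the vectors $e_g$ and $f_g$ be orthonormal. To generate an example, draw *coordinates* $y_1,\dots,y_r\in[\kappa]$ and an index $i^*\in[r]$, uniformly and independently. The label is $(i^*,y_{i^*})$, and
$$x=\sum_ie_{(i,y_i)}+\sum_{i\ne i^*}f_{(i,y_i)}.$$
Take $w_g=e_g-f_g$, and give unused labels weight zero. The correct label then has score $1$, and all others have score $0$. Call the classes $(i,y_i)$ with $i\ne i^*$ the decoys of $x$.

**A symmetric experiment.** After training, draw a test example $x$ and compute its scores for the $r$ classes $(i,y_i)$. This takes at most $rT/K$ requests.

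In a modified experiment, answer these requests as though the test input were $x^\circ=\sum_i(e_{(i,y_i)}+f_{(i,y_i)})$, but still report its squared norm as $2r-1$. The resulting scores do not depend on $i^*$. So the correct label is among the best $k$ of the $r$ classes with probability at most $k/r$.

Call a request *bad* if it compares the test input with a training input that has some $(i,y_i)$ as a decoy. The two experiments agree unless a bad request is made. It suffices to bound the probability of this in the modified experiment.

**What the learner can know.** We reveal information that determines all answers. Initially, only the labels of the training examples are known, so one coordinate of each is known. The coordinates of the test example are revealed after training. Requests that compare an input with itself carry no information.

For any other request, consider each $i$ for which at least one of the two $i$-th coordinates is unknown, and reveal whether the two are equal. If some such pair is equal, the request is a *hit*. We then *open* both examples by revealing all their coordinates. During training, we also open any example that has taken part in at least $\kappa/4$ requests.

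Given the history, the unknown coordinates are uniform subject to constraints saying that two coordinates differ. Each unknown coordinate is in fewer than $\kappa/4+rT/K\le\kappa/2$ such constraints. Given also all other coordinates, it is thus uniform on at least $\kappa/2$ values. So each request is a hit with conditional probability at most $2r/\kappa$.

The expected number of examples opened in training is therefore at most
$$\frac{4rT}\kappa+\frac{8T}\kappa\le\frac{8rT}\kappa.$$
The test coordinates are independent of training. So the probability that the test example agrees with one of these examples in some coordinate is at most $8r^2T/\kappa^2$.

Any other bad request requires a hit after training. This has probability at most $(rT/K)(2r/\kappa)\le r^2T/\kappa^2$. Altogether, a bad request occurs with probability at most $9r^2T/\kappa^2\le36r^4T/K^2$. ∎
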